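# The Variational Free Energy of Multilayer Perceptrons Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much evidence factorized variational inference loses in overparameterized Multilayer Perceptrons (MLPs). Suppose that a tanh MLP of any depth and widths is fitted to $n$ samples from a smaller teacher. We prove that the optimal negative Evidence Lower Bound (ELBO) exceeds the teacher's loss by $\frac{\chi}{2}\log n+O_p(1)$, where $\chi$ is an explicit minimum cut of the network. The coefficient is the same for (i) diagonal Gaussian posteriors and (ii) arbitrary posteriors with independent layers. It grows linearly with the width, whereas the coefficient of the exact evidence grows sublinearly. Finally, we give a formula for the mean-field coefficient of a general analytic model.

## 1 Introduction

A theory of what the ELBO measures in a neural network has to meet four demands: (i) it allows redundant neurons, which make the Fisher information singular [1]; (ii) it covers nonlinear networks of any depth; (iii) it bounds the optimal ELBO from both sides; and (iv) it treats the posteriors in common use, which factorize over weights or over layers. The same demands apply to PAC-Bayesian learning, whose objective for the log loss is the negative ELBO [2].

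Singular learning theory describes exact inference: the Bayes free energy grows as $\lambda\log n$, where $\lambda$ is an invariant of the singularities of the model [1]. However, the variational counterpart of $\lambda$ has been computed one model at a time, mainly for conjugate models such as mixtures and linear networks with one hidden layer [3, 4, 5]. For deep nonlinear networks, existing results are upper bounds [6] or concern families built in resolved coordinates [7, 8]. Appendix A discusses these works.

In this paper, we determine the variational coefficient of tanh MLPs. For a network of widths $H_l$ and a teacher of widths $r_l$, it equals $\chi/2$, where

$$\chi=\min_{s}\ \sum_{l=1}^{L+1}(r_{l-1}+s_{l-1}+1)(H_l-s_l),\qquad s_l\in\{0,\dots,H_l-r_l\}. \tag{1}$$

The main work is the lower bound, which has three steps: (i) we bound the entropy of each layer by the spectra of its input and output activations; (ii) we show that each teacher neuron forces a nearly deterministic direction in its layer; and (iii) we threshold the spectra, obtaining a cut at every scale. As far as we know, this is the first exact variational coefficient for deep nonlinear networks. We then compare it with $\lambda$ to find the gap between the ELBO and the log evidence.

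## 2 Singular Learning Theory

An MLP with $L\ge1$ hidden layers and widths $H_0,\dots,H_{L+1}$ computes

$$h^0=x,\qquad z^l=W_l\bar h^{l-1},\qquad h^l=\tanh z^l\ \ (1\le l\le L),\qquad f_w=h^{L+1}=z^{L+1},$$

where $\bar h=(h,1)$. The parameter $w=(W_1,\dots,W_{L+1})$ lies in $\Theta=[-B,B]^D$, and the prior $\pi$ has a smooth positive density on $\Theta$. The input law $\mu$ has compact support with nonempty interior, and $\|\cdot\|$ is the $L^2(\mu)$ norm. The label is either $f_w(x)$ plus standard Gaussian noise, or a class drawn from the softmax of $(f_w(x),0)$, which gives the cross entropy loss.

The $n$ i.i.d. samples come from a teacher $f_*$. It has weights $W^*$ in $(-B,B)$ and widths $r_l\le H_l$, with $r_0=H_0$ and $r_{L+1}=H_{L+1}$. We assume that it is *irreducible*: every hidden neuron is nonconstant and has a nonzero outgoing weight, and no two neurons of a hidden layer agree up to sign. Constant teachers, with $r_1=\dots=r_L=0$, are allowed. The constants $c,C>0$ may depend on all of this, but not on $n$ or on the posterior.

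Let $K_n(w)$ be the average log loss of $w$ minus that of the teacher, and let $K=\mathbb EK_n$. Since the outputs are bounded, $K(w)\asymp\|f_w-f_*\|^2$. The Bayes free energy and the variational free energy of a family $\mathcal Q$ are

$$F_n=-\log\int e^{-nK_n}d\pi,\qquad F_n(\mathcal Q)=\inf_{Q\in\mathcal Q}\big\{n\,\mathbb E_QK_n+\mathrm{KL}[Q\|\pi]\big\}.$$

Thus $F_n(\mathcal Q)$ is the optimal negative ELBO minus the teacher's total loss. If $\pi_n$ is the exact posterior, then

$$F_n(\mathcal Q)-F_n=\inf_{Q\in\mathcal Q}\mathrm{KL}[Q\|\pi_n]. \tag{2}$$

**Theorem 1:** the likelihood ratio and the Bayes free energy (Watanabe [1, Chapter 6]).

There are random variables $\xi_n=O_p(1)$ such that $|K_n-K|\le\xi_n\sqrt{K/n}$ on $\Theta$. Moreover, for a rational $\lambda>0$ and an integer $m\ge1$,

$$F_n=\lambda\log n-(m-1)\log\log n+O_p(1).$$

The hypotheses of [1] hold here. The log-likelihood ratio extends holomorphically to a complex neighborhood of $\Theta$ with envelope $C(1+|y|)$, and the labels $y$ are bounded or have uniformly Gaussian tails.

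Write $\mathrm{Ent}$ for differential entropy, and put $\Phi_N(Q)=N\,\mathbb E_QK-\mathrm{Ent}(Q)$. Only distributions of finite entropy matter. Theorem 1 gives, uniformly in $Q$,

$$\Phi_{n/2}(Q)-O_p(1)\ \le\ n\,\mathbb E_QK_n+\mathrm{KL}[Q\|\pi]\ \le\ \Phi_{2n}(Q)+O_p(1). \tag{3}$$

It therefore suffices to minimize $\Phi_N$. We call $Q$ *layerwise* if $W_1,\dots,W_{L+1}$ are independent under $Q$. A *diagonal Gaussian* is a product of Gaussians truncated to $[-B,B]$.

Lower bounds on $\Phi_N$ can be *localized*. Assign a neighborhood to each zero of $K$. By compactness, $\Theta$ splits into a grid of $R$ closed cubes, each of which either contains no zero or lies in an assigned neighborhood. Conditioning on a cube preserves the independence of layers or of coordinates, and the conditional laws $Q_i$ satisfy

$$\Phi_N(Q)\ge\min_i\Phi_N(Q_i)-\log R.$$

On a cube without zeros, $\Phi_N\ge cN-C$. Hence we may assume that $Q$ is supported near one of finitely many zeros.

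## 3 Layerwise Posteriors for Multilayer Perceptrons

In this section, we bound the entropy of a layerwise posterior by two families of matrices. We then show how the teacher constrains these matrices.

**Definition 1:** the moment matrix and the fluctuation matrix of a layer.

Let $w\sim Q$ and $x\sim\mu$ be independent. For a scalar function $g$ of $(w,x)$, put

$$\operatorname{var}(g)=\mathbb E_x\operatorname{Var}_wg=\tfrac12\mathbb E\|g_w-g_{w'}\|^2,$$

where $w'$ is an independent copy of $w$. Define $\varepsilon>0$ and the symmetric matrices $M_l,V_l$ by

$$\varepsilon^2=\mathbb E_Q\|f_w-f_*\|^2,\qquad M_l=\mathbb E\,\bar h^l(\bar h^l)^{\top},\qquad u^\top V_lu=\operatorname{var}(u\cdot h^l).$$

Let $\bar V_l$ be $V_l$ bordered by a zero row and column, so that $\bar V_l\preceq M_l\preceq CI$. Let $m_{l,i}$ and $v_{l,j}$ be the eigenvalues of $M_l$ and of $V_l+\varepsilon^2I$, in decreasing order.

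**Theorem 2:** every layerwise $Q$ satisfies

$$-\mathrm{Ent}(Q)\ \ge\ \frac12\sum_{l=1}^{L+1}\sum_{i,j}\log\Big(1+\frac{m_{l-1,i}}{v_{l,j}}\Big)-C. \tag{4}$$

*Proof:* fix $l$, and order its neurons by Cholesky elimination with the largest pivot first. This gives

$$V_l+\varepsilon^2I=\Lambda\operatorname{diag}(d_j)\Lambda^\top,$$

where the $d_j$ decrease and $\Lambda$ is unit lower triangular with entries in $[-1,1]$. The norm of $\Lambda^{-1}$ is bounded in terms of $H_l$, so the min-max principle gives $d_j\le Cv_{l,j}$. Since $d_j$ is a Schur complement, there are numbers $\beta_k$ such that

$$g=h^l_j-\sum_{k<j}\beta_kh^l_k\quad\text{satisfies}\quad\operatorname{var}(g)\le d_j.$$

Let $\omega$ be row $j$ of $W_l$. Draw a conditionally independent copy $\omega'$ given rows $1,\dots,j-1$, independently of the lower layers. Replacing $\omega$ by $\omega'$ preserves the law of $g(x)$ and changes only its term $h_j^l$. Hence the mean square change of $h^l_j$ is at most $4d_j$.

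The preactivations are bounded, and tanh is bi-Lipschitz on bounded intervals, as is the identity in the output layer. Therefore

$$\mathbb E\big[((\omega-\omega')\cdot\bar h^{l-1})^2\big]\le Cd_j.$$

Since the layers are independent, the left side equals $2\operatorname{tr}(M_{l-1}S)$, where $S$ is the expected conditional covariance of $\omega$ given the earlier rows. Also $\operatorname{tr}S\le C$. Thus $\operatorname{tr}[(I+M_{l-1}/d_j)S]\le C$, and the arithmetic-geometric mean inequality gives

$$\det S\le C/\det(I+M_{l-1}/d_j).$$

The conditional entropy of $\omega$ is at most $\frac12\log\det(2\pi eS)$. Summing over rows and layers, and using $d_j\le Cv_{l,j}$, proves (4). ∎

**Definition 2:** the classes of a hidden layer.

Fix a parameter $w^\circ$. Group the nonconstant neurons of hidden layer $l$ into *classes*, according to equality of their preactivations up to sign. Each class $A$ has a representative $\zeta_A$, with $z^l_k=\sigma_k\zeta_A$ and $\sigma_k=\pm1$ for $k\in A$. Let $\mathbb F_l$ be the field generated over $\mathbb R$ by the coordinates of $x$ and the activations of layers $1,\dots,l$ at $w^\circ$.

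The next two lemmas say that different classes cannot cancel each other. They are proved in Appendices B and C.

**Lemma 1:** in any tanh MLP, the constant $1$ and the functions $\tanh^{(q)}(\zeta_A)$, over all $q\ge0$ and all classes $A$ of layer $l$, are linearly independent over $\mathbb F_{l-1}$.

**Lemma 2:** there are a neighborhood of $w^\circ$ and a constant $C$ with the following property. For all $w,w'$ in the neighborhood, all $u\in\mathbb R^{H_l}$, and every class $A$ of layer $l$,

$$\Big\|\sum_{k\in A}u_k\Delta h^l_k\Big\|^2+\Big\|\sum_{k\in A}u_k\Delta z^l_k\Big\|^2\le C\,\|u\cdot\Delta h^l\|^2, \tag{5}$$

where $\Delta$ denotes the value at $w$ minus the value at $w'$.

**Theorem 3:** each teacher neuron forces a nearly deterministic direction.

Every zero $w^\circ$ of $K$ has a neighborhood $U$ with the following property. If $Q$ is layerwise and supported in $U$, then for each $1\le l\le L$ there is a subspace $E_l\subseteq\mathbb R^{H_l+1}$ of dimension $r_l+1$ such that

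$$e^\top M_le\ge c|e|^2,\qquad e^\top\bar V_le\le C\varepsilon^2|e|^2\qquad(e\in E_l). \tag{6}$$

*Proof:* for a hidden teacher neuron $j$, let $A_j$ be the set of neurons $k$ in the same layer of $w^\circ$ with $z_k=\sigma_kz_j^*$, $\sigma_k=\pm1$. For an output $i$, put $A_i=\{i\}$ and $\sigma_i=1$.

Let $i$ be a teacher unit of layer $l+1$, and let $k\in A_i$. Apply Lemma 1 to the network formed by placing $w^\circ$ and the teacher side by side. Each class contains at most one teacher neuron. So comparing coefficients in $z_k=\sigma_kz_i^*$ gives, for each teacher neuron $j$ of layer $l$,

$$\sum_{k'\in A_j}\sigma_{k'}W^\circ_{kk'}=\sigma_kW^*_{ij}. \tag{7}$$

By irreducibility and downward induction, every $A_j$ is nonempty.

Let $U$ be the ball of radius $\delta$ around $w^\circ$. By downward induction, we construct for each teacher unit $j$ of layer $l$ a vector $u_j$, supported on $A_j$, with

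$$|u_j|\le C,\qquad\sum_{k\in A_j}\sigma_ku_{jk}=1,\qquad\operatorname{var}(u_j\cdot h^l)+\operatorname{var}(u_j\cdot z^l)\le C\varepsilon^2. \tag{8}$$

The constants will not depend on $\delta$ once it is small. For the outputs, take the coordinate vectors.

For a neuron $j$ of hidden layer $l$, choose $i$ in layer $l+1$ with $W^*_{ij}\ne0$. Let $u'$ be $(\mathbb EW_{l+1})^\top u_i$ without its bias coordinate. By independence,

$$\mathbb E[u_i\cdot z^{l+1}\mid x,W_1,\dots,W_l]=u'\cdot h^l+\text{constant}.$$

Conditional expectation does not increase variance, so $\operatorname{var}(u'\cdot h^l)\le C\varepsilon^2$. Equations (7) and (8) give

$$\sum_{k\in A_j}\sigma_ku'_k=W^*_{ij}+O(\delta),$$

which has magnitude at least $|W^*_{ij}|/2$ for small $\delta$. Define $u_j$ by restricting $u'$ to $A_j$ and dividing by this sum. Averaging (5), with $u=u'$, over independent $w,w'\sim Q$ proves (8).

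Let $E_l$ be spanned by the vectors $(u_j,0)$ and $(0,1)$. They have disjoint supports and norms of order one, so (8) gives the second bound in (6). Moreover, $u_j\cdot h^l=h_j^*+O(\delta)$ uniformly on $U$ and on the support of $\mu$. By Lemma 1, the functions $1$ and $h_j^*$ are linearly independent in $L^2(\mu)$. This gives the first bound for small $\delta$. ∎

## 4 Variational Free Energy for Multilayer Perceptrons

In this section, we derive the variational free energy from Theorems 2 and 3. We then bound the Bayes coefficient and obtain the gap between the two.

**Theorem 4:** the variational free energy is a minimum cut.

Let $\mathcal Q$ be any family of layerwise distributions that contains the diagonal Gaussians. With $\chi$ as in (1),

$$\inf_{Q\in\mathcal Q}\Phi_N(Q)=\frac\chi2\log N+O(1),\qquad F_n(\mathcal Q)=\frac\chi2\log n+O_p(1).$$

*Proof:* by (3), we only need the first statement.

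*Upper bound.* Take a minimizer $s$ of (1). In hidden layer $l$, let $r_l$ neurons be *copies* of the teacher's neurons, call $s_l$ others *free*, and call the rest *silent*. Center a diagonal Gaussian at the teacher's weights, padded with zeros.

A weight is *cut* if it leads from an input, a bias, a copy or a free neuron into a copy, a silent neuron or an output. There are $\chi$ cut weights. Give them variance parameter $1/N$, and give all other weights variance parameter $1$. Then $-\mathrm{Ent}(Q)=\frac\chi2\log N+O(1)$.

Let $\eta$ be the vector of deviations of the cut weights from their centers. Every uncut weight entering a copy, a silent neuron or an output comes from a silent neuron. By induction over the layers, silent neurons are $O(|\eta|)$, and copies and outputs differ from the teacher's values by $O(|\eta|)$. Hence $N\,\mathbb E_QK=O(1)$.

*Lower bound.* By localization, we may assume (6). For a small constant $\tau_0$, a large constant $C_1$, and $\varepsilon^2\le\tau\le\tau_0$, define

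$$a_l(\tau)=\#\{i:m_{l,i}>\tau\},\qquad b_l(\tau)=\#\{j:v_{l,j}\le C_1\tau\}.$$

Since $M_0$ is a fixed positive definite matrix, $a_0=r_0+1$. Since $\operatorname{tr}V_{L+1}\le\varepsilon^2$, we have $b_{L+1}=H_{L+1}$. For the hidden layers, we claim that

$$a_l+b_l\ge H_l+r_l+1. \tag{9}$$

Let $Z$ be the span of the eigenvectors of $M_l$ with eigenvalue at most $\tau$. Its dimension is $H_l+1-a_l$. For $e\in E_l$ and $z\in Z$, (6) gives

$$\sqrt c\,|e|\le|M_l^{1/2}e|\le C|e+z|+\sqrt\tau\,|z|\le(C+\sqrt\tau)|e+z|+\sqrt\tau\,|e|.$$

If $\tau_0\le c/4$, it follows that $|e|+|z|\le C|e+z|$. In particular, the sum $E_l+Z$ is direct.

The quadratic form $\bar V_l$ is at most $C\varepsilon^2$ on unit vectors of $E_l$. It is at most $\tau$ on unit vectors of $Z$, because $\bar V_l\preceq M_l$. So it is at most $C\tau$ on unit vectors of $E_l\oplus Z$. Thus $\bar V_l$ has at least $H_l+r_l+2-a_l$ eigenvalues that are at most $C\tau$. Removing the zero eigenvalue of the border proves (9).

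Put $s_0=0$ and $s_l=H_l-b_l$. By (9) and $a_l\le H_l+1$, each hidden layer has $0\le s_l\le H_l-r_l$ and $a_l\ge r_l+s_l+1$. Hence $s$ is feasible in (1), and

$$\sum_{l=1}^{L+1}a_{l-1}(\tau)\,b_l(\tau)\ge\chi\qquad(\varepsilon^2\le\tau\le\tau_0).$$

Integrate this against $d\tau/\tau$. A pair $(i,j)$ is counted only when $v_{l,j}/C_1\le\tau<m_{l-1,i}$, so it contributes at most $\log C_1+\log(1+m_{l-1,i}/v_{l,j})$. Theorem 2 now gives

$$-\mathrm{Ent}(Q)\ge\frac\chi2\log\frac1{\varepsilon^2}-C. \tag{10}$$

If $\varepsilon^2>\tau_0$, then (10) holds because $\Theta$ is bounded. Finally,

$$\Phi_N(Q)\ge\frac\chi2\log N+\Big[cN\varepsilon^2-\frac\chi2\log(N\varepsilon^2)\Big]-C,$$

and the bracket is bounded below. ∎

**Corollary 1:** deep linear networks.

Replace tanh by the identity. Suppose that the teacher has hidden widths $r_1=\dots=r_L=r$ and that its linear part has rank $r$. Then Theorem 4 holds unchanged.

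*Proof:* only (6) needs a new argument, and only for small $\varepsilon$. Choose $r$ outputs $i$ such that $1$ and the $f_{*,i}$ are linearly independent. By independence,

$$\mathbb E[f_{w,i}\mid x,W_1,\dots,W_l]=e_i\cdot\bar h^l$$

for bounded deterministic vectors $e_i$. This function is within $\varepsilon$ of $f_{*,i}$ in $L^2(Q\otimes\mu)$. Put $e_0=(0,1)$. For $e=\sum_i\beta_ie_i$ and small $\varepsilon$, we obtain $e^\top M_le\ge c|\beta|^2$ and $e^\top\bar V_le\le C\varepsilon^2|\beta|^2$. Since $M_l$ is bounded, $|e|\asymp|\beta|$, and (6) follows. ∎

We now return to tanh networks.

**Theorem 5:** the Bayes coefficient is sublinear in the width.

Let $\nu=r_0+\dots+r_{L-1}$. For every integer $p\ge1$,

$$2\lambda\le T_p:=\frac1p\sum_{l=1}^{L}(H_l-r_l)\,r_{l-1}+\sum_{l=1}^{L+1}r_l\,(p^\nu+r_{l-1}).$$

*Proof:* let $\eta=n^{-1/2}$ and $\delta=\eta^{1/p}$. Choose copies as in Theorem 4, and call the other hidden neurons *spare*. Restrict each weight from an input or a copy into a spare neuron to $[-\delta,\delta]$. Leave the other incoming weights and the biases of spare neurons unrestricted.

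We choose the rows of copies and outputs layer by layer, so that their preactivations are within $O(\eta)$ of the teacher's on the support of $\mu$. Suppose that this has been done through layer $l$. Let $t(x)\in\mathbb R^\nu$ list the input and the teacher's activations in layers $1,\dots,L-1$.

Up to $O(\eta)$, each spare activation is a smooth function of $\delta t(x)$, with derivative bounds uniform in the weights. By Taylor's theorem and $\delta^p=\eta$, it is within $O(\eta)$ of a polynomial in $t(x)$ with degree below $p$ and bounded coefficients. So, up to $O(\eta)$, all coordinates of $\bar h^l$ are bounded combinations of at most $p^\nu+r_l$ fixed bounded functions.

A row of layer $l+1$ is therefore admissible whenever a certain linear map sends its deviation from the teacher's row into the ball of radius $\eta$. This map has bounded norm and rank at most $p^\nu+r_l$, so the admissible rows have volume at least $c\eta^{p^\nu+r_l}$. By Fubini's theorem, $\{K\le C/n\}$ has volume at least $c\eta^{T_p}$. Theorem 1 then gives $F_n\le\frac12T_p\log n+O_p(1)$, and hence $2\lambda\le T_p$. ∎

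**Corollary 2:** the gap between the ELBO and the log evidence.

For $\mathcal Q$ as in Theorem 4,

$$\inf_{Q\in\mathcal Q}\mathrm{KL}[Q\|\pi_n]=\Big(\frac\chi2-\lambda\Big)\log n+(m-1)\log\log n+O_p(1).$$

If the teacher is fixed and all hidden widths equal $H$, then as $H\to\infty$ the coefficient satisfies

$$\frac\chi2-\lambda=\frac\gamma2H+O\big(H^{\nu/(\nu+1)}\big),\qquad\gamma=\min_{0\le k\le L}\Big[\sum_{l=0}^{k-1}(r_l+1)+\sum_{l=k+2}^{L+1}r_l\Big]\ge1.$$

*Proof:* the first statement combines (2) with Theorems 1 and 4.

The objective in (1) is affine in each $s_l$. So some minimizer makes the spare neurons of each layer all free or all silent. A free layer followed by a silent layer costs at least $H^2$, whereas $s=0$ costs $O(H)$. For large $H$, the first $k$ layers are therefore silent and the rest are free, for some $k$. This gives $\chi=\gamma H+O(1)$. Now apply Theorem 5 with $p=\lceil H^{1/(\nu+1)}\rceil$. ∎

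## 5 Further Results

In this section, we give three consequences of Theorem 4 and a formula for models other than MLPs.

**Correlations inside layers improve the ELBO by only $O_p(1)$.**

Theorem 4 applies both to diagonal Gaussians and to all layerwise distributions. Kronecker-factored covariances, full covariances and normalizing flows within each layer thus leave the coefficient unchanged. By Corollary 2, all but a vanishing fraction of this coefficient in a wide network is due to the independence of the layers.

**The variational posterior has excess risk $O_p(1/n)$.**

Suppose that $Q_n\in\mathcal Q$ attains $F_n(\mathcal Q)$ within $O_p(1)$. By (3) and Theorem 4,

$$\Phi_{n/2}(Q_n)\le\frac\chi2\log n+O_p(1),\qquad\Phi_{n/4}(Q_n)\ge\frac\chi2\log n-O(1).$$

Subtracting gives $\mathbb E_{Q_n}K=O_p(1/n)$. The factor $\log n$ is thus unavoidable in the PAC-Bayesian objective but absent from the risk.

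**The ELBO selects the teacher's widths.**

Suppose that the teacher is nonconstant and $H_l>r_l$. Take a minimizer of (1) and delete a spare neuron of layer $l$. The sum falls by at least $r_{l+1}\ge1$ if the neuron is free, and by at least $r_{l-1}+1$ if it is silent. So among finitely many architectures containing the teacher's, including the teacher's own, the ELBO selects the latter with probability tending to one.

**Every analytic model has a mean-field coefficient.**

**Theorem 6:** consider any model on $\Theta$, with a prior as above, for which the first assertion of Theorem 1 holds. Suppose that $K\ge0$ is real analytic near $\Theta$, has a zero in $\Theta$, and is not identically zero on $\Theta$. For each zero $w^\circ$, put

$$\ell(w^\circ)=\min\Big\{\sum_i\alpha_i:\ \alpha\in[0,\infty)^D,\ \ \alpha\cdot\kappa\ge1\text{ whenever }\partial^\kappa K(w^\circ)\ne0\Big\}.$$

Then $\bar\lambda=\min_{w^\circ}\ell(w^\circ)$ exists and is rational. The family $\mathcal Q$ of all fully factorized distributions satisfies

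$$F_n(\mathcal Q)=\bar\lambda\log n+O_p(1).$$

The proof is in Appendix D. Unlike the Bayes free energy, this expansion never has a $\log\log n$ term.

## 6 Conclusions

We have determined the variational free energy of tanh and linear MLPs of every depth up to $O_p(1)$. For tanh MLPs, we have also found the coefficient of the ELBO gap to leading order in the width. The results assume a bounded parameter set and realizable data, and they send $n$ to infinity at a fixed architecture. We do not compute $\lambda$ exactly. ReLU networks and Gaussian posteriors with correlations across layers are left for future work.

## Appendix

### A. Related works about the variational free energy of neural networks

**Nakajima and Watanabe [3].** This is the closest work. It solves the variational problem for a linear network with one hidden layer and no biases, and obtains the coefficient $\frac12[r(H_0+H_2)+(H_1-r)\min(H_0,H_2)]$. This is $\chi/2$ for $L=1$ with the bias terms removed. The argument relies on a closed-form solution.

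**Nakano and Watanabe [9].** This early work studies the mean-field free energy of layered networks. Switching off redundant units, as our upper bound does, is a familiar device in this literature [3, 4, 5], and it is observed in practice as overpruning [12]. Our main contribution is the matching lower bound, for every depth and every layerwise posterior.

**Bhattacharya et al. [7], Wei and Lau [8].** These papers recover the Bayes coefficient with families that factorize after a resolution of singularities. Corollary 2 quantifies what is lost when one factorizes in the original coordinates.

**Coker et al. [10], Kurle et al. [11].** The first paper proves that mean-field predictions revert to the prior for odd activations, when the width grows at a fixed sample size. The second relates invariances of the likelihood to an additional ELBO gap. Neither determines the coefficient of $\log n$.

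**Aoyagi and Watanabe [13], Varchenko [14], Lin [15].** The first paper computes $\lambda$ for tanh networks with one input, one output, one hidden layer and no biases, where it grows like $\sqrt H$. The other two relate exponents of integrals to Newton polyhedra. The number $\ell(w^\circ)$ is the reciprocal Newton distance, a known upper bound on the local Bayes coefficient. Theorem 6 identifies its minimum as the exact mean-field coefficient.

**Sussmann [16], Fefferman [17], Vlačić and Bölcskei [18].** These papers prove identifiability of tanh networks, and the pole argument below comes from this line of work. We also need independence of derivatives, with functions of the lower layers as coefficients.

### B. The proof of Lemma 1

We use Ax's theorem [19, Theorem 3] in the following form. Let $y_1,\dots,y_s$ be real analytic functions of $x$ that are linearly independent over $\mathbb Q$ modulo constants. Then

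$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})\ge s+\operatorname{rank}(\partial y_i/\partial x_j).$$

For each hidden layer $j$, consider the additive group generated modulo constants by the functions $2z^j_k$. For $j=1$, include the coordinates of $x$ among the generators. This group is finitely generated and torsion-free, so it has a basis. Let $y^j$ be a list of affine combinations of $h^{j-1}$ representing that basis. Every activation of layer $j$ is a real rational function of the entries of $e^{y^j}$.

We argue by induction on $l$. Let $2\le j\le l$. By the lemma for layer $j-1$, a nonconstant affine combination of $h^{j-1}$ does not belong to $\mathbb F_{j-2}$. All entries of $y^1,\dots,y^{j-1}$ do belong to that field. Hence the combined list $y=(y^1,\dots,y^l)$ is linearly independent over $\mathbb Q$ modulo constants. Its Jacobian has rank $H_0$.

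Since $\mathbb R(y,e^y)\subseteq\mathbb R(x,e^y)$, Ax's theorem shows that the entries of $x$ and $e^y$ are algebraically independent. In particular, the entries of $e^{y^l}$ are algebraically independent over $\mathbb F_{l-1}$.

The functions in the lemma are real rational functions of $e^{y^l}$. Suppose that they satisfy a nontrivial relation over $\mathbb F_{l-1}$. Expanding its coefficients in a basis over $\mathbb R$ gives a nontrivial real relation, which holds with $y^l$ treated as free variables.

In these variables, the $\zeta_A$ are nonconstant affine functions that are distinct up to sign. Restrict them to a generic line and change signs as needed. They become $a_At+b_A$, with $a_A>0$ and distinct pairs $(a_A,b_A)$.

Among the classes appearing in the relation, choose $A$ with the largest $a_A$. At $t=(i\pi/2-b_A)/a_A$, no term of another class has a pole, while $\tanh^{(q)}(a_At+b_A)$ has a pole of order $q+1$. The terms of $A$ therefore cannot cancel, which is a contradiction. ∎

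### C. The proof of Lemma 2

Fix $l$ and $A$. Let $P$ be the left side of (5), and let $G=\|u\cdot\Delta h^l\|^2$. Both are real analytic in $(w,w',u)$ and quadratic in $u$. If the lemma fails, the semianalytic set

$$\{(w,w',u,\eta):G<\eta^2P\}$$

has a point $(w^\circ,w^\circ,u^\circ,0)$ in its closure. The curve selection lemma [20] states that every point in the closure of a semianalytic set is the value at $t=0$ of a real analytic arc lying in the set for small $t>0$. Along such an arc, $P\asymp t^{2p}$ for some integer $p\ge0$, and $G=o(t^{2p})$.

Expand all functions in powers of $t$. The series converge uniformly on the support of $\mu$, and their coefficients are analytic in $x$. Since the support has interior, $G=o(t^{2p})$ implies

$$u\cdot\Delta h^l\equiv0\pmod{t^{p+1}}.$$

Every derivative of tanh is a polynomial in tanh. By induction over the layers, the coefficients of $h^j$ therefore lie in $\mathbb F_j$, and those of $z^l$ lie in $\mathbb F_{l-1}$. If neuron $k$ is constant at $w^\circ$, the coefficients of $h_k^l$ also lie in $\mathbb F_{l-1}$.

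For $k$ in a class $A'$, put

$$\delta_k=\sigma_kz^l_k(w(t))-\zeta_{A'},\qquad\delta'_k=\sigma_kz^l_k(w'(t))-\zeta_{A'}.$$

Both vanish at $t=0$. Taylor expansion gives

$$u\cdot\Delta h^l=R_0+\sum_{A'}\sum_{q\ge1}\frac{\tanh^{(q)}(\zeta_{A'})}{q!}R_{A',q},\qquad R_{A',q}=\sum_{k\in A'}\sigma_ku_k\big(\delta_k^q-(\delta_k')^q\big),$$

where $R_0$ collects the neurons that are constant at $w^\circ$. The series $R_0$ and $R_{A',q}$ have coefficients in $\mathbb F_{l-1}$, and only finitely many $q$ contribute to each power of $t$. By Lemma 1, every $R_{A',q}$ vanishes modulo $t^{p+1}$.

The first sum in (5) is the part of this expansion with $A'=A$, and the second sum is $R_{A,1}$. Hence $P=O(t^{2p+2})$, contradicting $P\asymp t^{2p}$. ∎

### D. The proof of Theorem 6

Inequality (3) and localization still apply, so we estimate $\inf\Phi_N$. Fix a zero $w^\circ$. By Dickson's lemma, only finitely many of the multi-indices with $\partial^\kappa K(w^\circ)\ne0$ are minimal in the coordinatewise order. These determine $\ell(w^\circ)$, which is therefore rational.

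*Upper bound.* Take an optimal $\alpha$ and a small constant $\rho$. Let $Q$ be uniform on

$$\Theta\cap\{w:|w_i-w_i^\circ|\le\rho N^{-\alpha_i}\text{ for all }i\}.$$

The Taylor series gives $K\le C/N$ on this box. So $\Phi_N(Q)\le\ell(w^\circ)\log N+C$.

*Lower bound.* Localize to a cube of side at most $1$ on which $|\partial^\kappa K|\ge c$ for every minimal $\kappa$ of some zero $w^\circ$.

We first make the factors of $Q$ uniform. Let $q$ be the first factor, and let $\psi(w_1)$ be the average of $NK$ over the other factors. Put $A_s=\{\psi\le s\}$, within the first side of the cube. Since

$$\int e^{-\psi}=\int_0^\infty e^{-s}|A_s|\,ds,$$

some $s$ satisfies $2e^{-s/2}|A_s|\ge\int e^{-\psi}$. The Gibbs variational inequality gives

$$\mathbb E_q\psi-\mathrm{Ent}(q)\ge-\log\int e^{-\psi}\ge\frac s2-\log|A_s|-\log2.$$

Replacing $q$ by the uniform law on $A_s$ thus yields $Q'$ with $\Phi_N(Q)\ge\Phi_{N/2}(Q')-\log2$. Repeat this for each coordinate. At the cost of replacing $N$ by $2^{-D}N$, we may assume that $Q$ is uniform on a product of sets of measures $t_1,\dots,t_D\le1$.

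Fix a minimal $\kappa$. Split the $i$th set into $2\kappa_i+1$ consecutive pieces of equal measure, and independently draw one uniform point from each odd-numbered piece. These points are at least $t_i/(2\kappa_i+1)$ apart.

On the resulting grid, the divided difference of $K$ of order $\kappa$ is an average of $\partial^\kappa K/\kappa!$ over the cube, so its magnitude is at least $c$. Hence

$$\prod_it_i^{\kappa_i}\le C\sum_{w\in\text{grid}}K(w).$$

Each grid point has bounded density with respect to $Q$. Taking expectations gives $\prod_it_i^{\kappa_i}\le\theta$ for all minimal $\kappa$, where $\theta=C\,\mathbb E_QK>0$.

If $\theta<1$, then $\alpha_i=\log t_i/\log\theta$ is feasible in the definition of $\ell(w^\circ)$, so

$$-\mathrm{Ent}(Q)\ge\ell(w^\circ)\log(1/\theta).$$

For $\theta\ge1$ this is immediate. Minimizing over $\theta$, as at the end of the proof of Theorem 4, gives $\Phi_N(Q)\ge\ell(w^\circ)\log N-C$.

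Localization uses only finitely many zeros, while the upper bound holds at every zero. The least value of $\ell$ among those finitely many zeros is therefore its global minimum $\bar\lambda$, and $\inf\Phi_N=\bar\lambda\log N+O(1)$. ∎
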